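\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\QVNE}{\mathrm{QVNE}}
\newcommand{\cost}[1]{\|#1\|^2}

\title{Pure Equilibria in Multiple-issue Quadratic Voting:\\ Structure and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multiple-issue \emph{Quadratic Voting} (QV), $n$ agents choose among $m$ outcomes, and $x$ votes for or against an outcome cost $x^2$. For integer votes and uniform tie-breaking, Georgescu, Fox, Gautier and Wooldridge showed that pure Nash equilibria can be verified in polynomial time. They examine $O(m^5)$ ballots per agent when votes are bought with money, and spend $O(m^2B^{3/2})$ time per agent when each has a budget of $B$ credits, with $B$ polynomially bounded. We strengthen both results in the same model. Without a budget, we verify an equilibrium in an optimal $O(nm)$ arithmetic operations. We also \emph{find} a pure equilibrium, or report that none exists, in polynomial time. Both algorithms use the fact that no agent pays more than four times the price of one vote in a pure equilibrium. With a budget, we lower the work per agent to $O(m+\sqrt B\min\{m,B^{1/4}\})$. For a budget written in binary, we show that verification is coNP-complete even with two agents, but is polynomial if the utilities are integers written in unary.
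\end{abstract}

\section{Introduction}

A ballot that only names a candidate does not show how much the voter cares. \emph{Quadratic Voting} (QV) collects this information by selling votes at a price equal to the square of their number \cite{LW}. The price can be paid in money or from an allowance of credits. In either case, the best ballot for one agent depends on the ballots of the others, so predicting the result calls for an equilibrium analysis. We ask how quickly a pure Nash equilibrium (NE) can be recognised, and whether one can be found efficiently.

\medskip\noindent\textbf{Related work:}
Lalley and Weyl \cite{LW} studied the efficiency of binary QV, and Eguia et al.\ \cite{Eguia} treated many outcomes. Both use real-valued votes. The closest work to ours is by Georgescu, Fox, Gautier and Wooldridge \cite{GFGW}, whose integer-vote model we adopt. Their main algorithmic result is that a pure NE can be verified in polynomial time, either with no budget or with a polynomially bounded one. We reuse two of their ideas: describing a ballot by its winners and their vote total, and treating a budgeted choice of winners as a knapsack-type problem. We know of no later improvement on their bounds.

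Under random tie-breaking, Obraztsova, Elkind and Hazon \cite{OEH} showed that one voter can manipulate any scoring rule in polynomial time. Desmedt and Elkind \cite{DE} showed that deciding whether a pure NE exists is NP-complete for plurality with a small cost of voting; see also \cite{EMOS}. Our Theorem~\ref{th:shape} borrows their argument that a costly vote which does not affect the result will be withdrawn.

\medskip\noindent\textbf{Our Contributions:}
Table~\ref{tbl:results} compares our results with those of \cite{GFGW}. First, Section~\ref{sec:structure} shows that in every pure NE of no-budget QV each ballot costs at most four times the price of one vote, and that this bound is attained. Second, Section~\ref{sec:nobudget} verifies no-budget equilibria in linear time and lists all equilibrium winner sets in polynomial time. The latter contrasts with the hardness result for plurality. Finally, Section~\ref{sec:budget} reduces the fixed-budget deviation problem to five knapsack instances of capacity $O(\sqrt B)$. It also shows that the bound on $B$ assumed in \cite{GFGW} cannot be dropped unless $\mathrm P=\mathrm{NP}$, but can be replaced by a polynomial bound on the integer utilities.

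\begin{table}[t]
\centering\small
\caption{Pure equilibria with $n$ agents, $m$ outcomes and budget $B$.}
\label{tbl:results}
\begin{tabular}{llll}
\toprule
Variant & Task & Georgescu et al.\ \cite{GFGW} & This paper\\
\midrule
No budget & Best response & $O(m^5)$ ballots examined & $O(m\log m)$ time\\
 & Verify an NE & $O(nm^5)$ ballots examined & $\Theta(nm)$ time\\
 & Find an NE, if any & not treated & polynomial time\\
\addlinespace
Fixed budget & Verify an NE & $O(nm^2B^{3/2})$ time & $O(nm+n\sqrt B\min\{m,B^{1/4}\})$\\
 & Verify, binary $B$ & not treated & coNP-complete;\\
 & & & in P for unary utilities\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

This section recalls the two mechanisms and records the price of producing a given result. We write $z_+=\max(z,0)$, and $e_\omega$ for the unit vector of outcome $\omega$. Running times count arithmetic operations, including comparisons and rounding. All numbers that arise have polynomial bit length.

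\subsection{No-budget and fixed-budget multiple-issue QV}

\begin{definition}[Multiple-issue QV \cite{GFGW}]
An election consists of the following.
\begin{enumerate}
\item There is a set $N$ of $n\ge2$ agents and a set $\Omega$ of $m\ge2$ outcomes. Agent $i$ has a commonly known utility $u^i_\omega\in\Z$ for outcome $\omega$.
\item Agent $i$ casts a \emph{ballot} $v^i\in\Z^\Omega$, whose \emph{cost} is $\cost{v^i}=\sum_\omega(v^i_\omega)^2$.
\item The \emph{totals} are $s=\sum_i v^i$. The \emph{level} is $T=\max_\omega s_\omega$, and the \emph{winners} are $W=\{\omega:s_\omega=T\}$. One winner is drawn uniformly at random.
\item In \emph{no-budget} QV, the payoff of $i$ is $|W|^{-1}\sum_{\omega\in W}u^i_\omega-\alpha\cost{v^i}$, for a rational $\alpha>0$. Each payment is shared equally among the other agents. These refunds do not affect incentives, so we omit them from payoffs.
\item In \emph{fixed-budget} QV, every ballot must cost at most a given integer $B\ge1$, and the payoff of $i$ is $|W|^{-1}\sum_{\omega\in W}u^i_\omega$.
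\end{enumerate}
\end{definition}

A profile $v$ is a (pure) NE if every ballot in it is a best response to the others. In the no-budget case we divide the utilities by $\alpha$, and so take $\alpha=1$ and allow rational utilities.

\subsection{Cheapest ballots}

When one agent $i$ is fixed, we write $u=u^i$, $r=\sum_{j\ne i}v^j$ and $M=\max_\omega r_\omega$. The level and winners of a ballot $x$ are those of $r+x$. Minimising each coordinate separately shows that the unique cheapest ballot with level $T$ and winners $W\neq\emptyset$ is
\[
x(T,W)_\omega=\begin{cases}T-r_\omega,&\omega\in W,\\-(r_\omega-T+1)_+,&\omega\notin W.\end{cases}
\]
Every no-budget best response has this form. Define
\[
E_T=\{\omega:r_\omega\ge T\},\qquad f(T)=\sum_\omega(r_\omega-T)_+^2,\qquad
w_T(\omega)=\begin{cases}2(r_\omega-T)+1,&\omega\in E_T,\\(T-r_\omega)^2,&\omega\notin E_T.\end{cases}
\]
With $\triangle$ denoting symmetric difference, we have
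\begin{equation}\label{eq:cost}
\cost{x(T,W)}=f(T)+\sum_{\omega\in W\triangle E_T}w_T(\omega).
\end{equation}
For $z\in\Z$, let
\[
h(z)=\min_{T\in\Z}\{f(T)+(T-z)_+^2\}.
\]
Both $f$ and $h$ are non-increasing. The minimum is attained at some $T\ge z$, so it also equals $\min_T\{f(T)+(T-z)^2\}$.

\begin{lemma}\label{lem:price}
A ballot that makes $a$ a winner costs at least $h(r_a)$. The least cost of making $a$ the sole winner is $0$ if $a$ is the unique maximiser of $r$, and $h(r_a-1)$ otherwise.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:cost}. For the second, suppose that $r_\omega\ge r_a$ for some $\omega\ne a$. A cheapest ballot has no vote against $a$, so its level is $\lambda+1$ with $\lambda\ge r_a-1$. Its cost is
\[
g(\lambda)=\sum_{\omega\ne a}(r_\omega-\lambda)_+^2+(\lambda-r_a+1)^2 .
\]
The function minimised in $h(r_a-1)$ equals $g$ for $\lambda\ge r_a$, and equals $g+1$ at $\lambda=r_a-1$. Our supposition gives $g(r_a-1)\ge g(r_a)$, so the two minima agree.
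\end{proof}

\section{Equilibria of no-budget multiple-issue QV}\label{sec:structure}

We now describe the ballots that can occur in a no-budget equilibrium. Full proofs are in Appendix~\ref{app:structure}.

\subsection{Properties: best responses and payments}

An agent who creates a tie could instead pay to elect any one of its members. Comparing these options leaves very few possibilities.

\begin{lemma}[Ties]\label{lem:ties}
In no-budget QV, let $x$ be a best response whose winner set $W$ has $k\ge2$ members. Then one of the following holds.
\begin{enumerate}
\item[(a)] The support of $x$ lies in $W$. Its nonzero entries, if any, are at most three entries $-1$ or a single entry $-2$.
\item[(b)] $x=-e_b$ for some $b\notin W$, and $u$ is constant on $W$.
\item[(c)] $k\le4$. The nonzero entries of $x$ are one or two entries $+1$, lying in $W$, and at most one entry $-1$. If there is an entry $-1$ at $b\notin W$, then $x=e_a-e_b$, where $a$ is the unique maximiser of $u$ on $W$.
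\end{enumerate}
In particular, $\cost x\le4$.
\end{lemma}

\begin{definition}[Veto profile]
In a \emph{veto profile for $W$}, each outcome outside $W$ receives a single vote $-1$, these votes come from distinct agents, and no other vote is cast.
\end{definition}

\begin{theorem}\label{th:shape}
Let $v$ be a pure NE of no-budget QV with level $T$ and winners $W$.
\begin{enumerate}
\item Every outcome outside $W$ has total $\min(T-1,0)$.
\item If $W=\{a\}$, then $v$ is a veto profile for $W$ or consists of a single vote for $a$.
\item Every ballot has $\cost{v^i}\le4$, so no agent pays more than $4\alpha$.
\end{enumerate}
\end{theorem}

\begin{example}[The bound is attained]
Let $N=\Omega=\{1,\dots,6\}$. Agent $i$ values outcome $i$ at $-6$ and the others at $0$, and casts $-2e_i$. All outcomes tie, and each payoff is $-5$. Consider a deviation $x$ by agent $i$. Removing outcome $i$ from the winners needs $x_a-x_i\ge3$ for some $a$, which costs at least $5$. Leaving it as the sole winner yields at most $-6$. If it is one of $k\ge2$ winners, every other winner $a$ has $x_a-x_i=2$. The cost is then at least $k$ when $x_i=-1$, and at least $4$ otherwise. The payoff is at most $-6/k-\min(k,4)\le-5$, so the profile is an NE.
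\end{example}

\begin{example}[There may be no pure NE]
Take two agents with utilities $(100,0)$ and $(0,100)$. Against a ballot of cost at most $4$, three votes for one's favourite win outright and yield $91$. In every profile, however, some agent has payoff at most $50$.
\end{example}

\subsection{Large ties}

There are exponentially many possible winner sets. The next result shows that at most $m^2$ sets with five or more members can occur in equilibrium.

\begin{theorem}\label{th:large}
Suppose that a pure NE of no-budget QV has winner set $W$ with $k=|W|\ge5$. Then, for every $a\in W$,
\begin{equation}\label{eq:large}
W=\{b\in\Omega: u^i_a-u^i_b\le k\text{ for all }i\in N\}.
\end{equation}
Moreover, some veto profile for $W$ is an NE.
\end{theorem}

\begin{proof}[Proof sketch]
Nobody casts a positive vote. Since nobody wants to break the tie, each agent's utilities on $W$ differ by at most $k$. Each loser is excluded by an agent who must value it at least $k+1$ below the winners. Keeping one such vote per loser and deleting all other votes preserves equilibrium. The details are in Appendix~\ref{app:structure}.
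\end{proof}

\section{Computational Complexity}

We now turn to algorithms, treating the two mechanisms in turn.

\begin{definition}[\cite{GFGW}]
$\QVNE$ is the problem of deciding, given a no-budget election and a profile $v$, whether $v$ is a pure NE. $\QVNE_B$ is the same problem for fixed-budget elections, with $B$ part of the input.
\end{definition}

\subsection{No budget limit}\label{sec:nobudget}

We place no bound on the utilities or on the number of votes.

\begin{theorem}\label{th:br}
In no-budget QV, a best response to given totals $r$ can be computed in $O(m\log m)$ time, and in $O(m)$ time if $r$ is sorted.
\end{theorem}

\begin{proof}[Proof sketch]
One pass over the sorted totals gives all $m$ prices of Lemma~\ref{lem:price}. By Lemma~\ref{lem:ties}, only a constant number of further ballots need to be tried. See Appendix~\ref{app:nobudget}.
\end{proof}

\begin{theorem}\label{th:verify}
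$\QVNE$ can be decided in $O(nm)$ time. Every deterministic algorithm must read $nm$ input numbers in the worst case.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:shape}, we may reject if some ballot costs more than $4$. Otherwise all totals lie in $[-2n,2n]$, and counting sort orders them in $O(n+m)$ time. For each agent, $r=s-v^i$ differs from $s$ in at most four places, so it can be sorted in $O(m)$ time. Theorem~\ref{th:br} then tests that agent's ballot in $O(m)$ time.

For the lower bound, the zero profile is an NE when all utilities are zero. If any one utility $u^i_\omega$ is changed to $3$, then $i$ gains by casting $e_\omega$, because $2>3/m$.
\end{proof}

We next go from checking a given profile to searching over all profiles.

\begin{theorem}\label{th:find}
Given a no-budget election, one can list in polynomial time all winner sets of pure Nash equilibria, together with one equilibrium for each. There are $O(m^4)$ such sets.
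\end{theorem}

\begin{proof}[Proof sketch]
We try all sets of size at most four and all sets of the form \eqref{eq:large}. Once the totals are fixed, we can list the ballots that each agent is willing to cast. Bipartite matching assigns the votes against losers, and dynamic programming handles the votes within a small winner set. See Appendix~\ref{app:nobudget}.
\end{proof}

\begin{corollary}
For no-budget QV, the existence of a pure NE is decidable in polynomial time. If one exists, pure equilibria of maximum and minimum utilitarian welfare can be found in polynomial time.
\end{corollary}

\begin{proof}
Payments and refunds cancel in the sum of the agents' utilities, so welfare depends only on the winner set. Apply Theorem~\ref{th:find}.
\end{proof}

\subsection{Fixed budget}\label{sec:budget}

With a budget and $n\ge4$, existence is immediate. If everyone casts $q=\lfloor\sqrt B\rfloor$ votes for the same outcome, a deviator must spend at least $(3q)^2/2>q^2+2q\ge B$ to change the winners. We therefore concentrate on verification.

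Fix an agent and a threshold $\theta$, such as its current payoff. Put $p_\omega=u_\omega-\theta$ and $p(W)=\sum_{\omega\in W}p_\omega$. A ballot is \emph{improving} if it costs at most $B$ and its winners satisfy $p(W)>0$.

\begin{definition}[Marginal outcomes]
Let $\sigma=\min\{z\in\Z:h(z)\le B\}$. An outcome $a$ is \emph{marginal} if $r_a=\sigma$. Let $\tau$ be the least integer minimiser of the convex function $\varphi(T)=f(T)+(T-\sigma)^2$.
\end{definition}

We have $h(M)=0$, and $h(z)\ge(M-z)^2/2$ for $z\le M$. Thus $\sigma$ exists, and $M-\sqrt{2B}\le\sigma\le\tau\le M$. By Lemma~\ref{lem:price}, the agent can make any outcome with $r_a>\sigma$ the sole winner, and cannot make any outcome with $r_a<\sigma$ a winner at all. Only marginal outcomes need further thought, and five levels suffice for them.

\begin{lemma}[Completeness]\label{lem:levels}
Suppose that $p_\omega\le0$ whenever $r_\omega>\sigma$. Let $x$ be a cheapest improving ballot, with level $T$ and winners $W$. Then $T\ge\sigma$. If $T\ge\sigma+3$, then $T\in\{\tau,\tau+1\}$ and $W\setminus E_T$ consists of one marginal outcome.
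\end{lemma}

\begin{theorem}\label{th:budget}
$\QVNE_B$ can be decided in time
\[
O\bigl(nm+n\sqrt B\,\min\{m,B^{1/4}\}\bigr).
\]
If the utilities are integers of absolute value at most $U\ge1$, it can also be decided in time $O(nm^3U+nm\log^2(B+1))$.
\end{theorem}

\begin{proof}[Proof sketch]
By \eqref{eq:cost}, each of the five levels gives a knapsack instance. The agent cannot afford to make a marginal outcome win alone, so only $O(\sqrt B)$ credits remain once that outcome has been brought into a tie. Appendix~\ref{app:budget} proves the lemma and the theorem.
\end{proof}

The first bound is linear in $nm$ whenever $B=O(m^{4/3})$. The second also allows approximate verification for any budget, by the rounding method of Ibarra and Kim \cite{IK}.

\begin{corollary}\label{cor:approx}
Consider a fixed-budget profile with rational utilities in $[0,1]$ and $B$ in binary. In time polynomial in the input length and $1/\varepsilon$, one can either find a beneficial deviation or certify that no agent can gain more than $\varepsilon$.
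\end{corollary}

The proof is in Appendix~\ref{app:budget}. Exact verification is hard when the budget and the utilities are both large.

\begin{theorem}\label{th:hard}
With all numbers in binary, $\QVNE_B$ is coNP-complete, even for two agents. Moreover, for $0<\varepsilon<1/2$, a two-agent algorithm with running time $m^{O(1)}B^{1/2-\varepsilon}$ would solve Subset Sum with $q$ numbers and target $t$ in time $q^{O(1)}t^{1-2\varepsilon}$.
\end{theorem}

\begin{proof}[Proof sketch]
One agent can cancel the other's ballot, creating a tie among all outcomes. The remaining credits are used to remove disliked outcomes from the tie, at prices that encode the Subset Sum numbers. See Appendix~\ref{app:budget}.
\end{proof}

\section{Conclusions and Future Work}

For integer votes and uniform tie-breaking, pure equilibria of no-budget QV can be verified in linear time and found in polynomial time. With a fixed budget, verification is coNP-complete in general, and is polynomial if either the budget or the integer utilities are written in unary.

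Theorem~\ref{th:shape} also has a modelling consequence. With complete information, ballots in a pure no-budget equilibrium stay bounded however intense the preferences are. Mixed equilibria and incomplete information are therefore natural next subjects. We leave open the complexity of finding fixed-budget equilibria with two or three agents. We also do not determine the best running time for $\QVNE_B$: the second part of Theorem~\ref{th:hard} is a reduction, not an unconditional lower bound.

\begin{thebibliography}{10}
\bibitem{AT} K.~Axiotis and C.~Tzamos. Capacitated dynamic programming: Faster knapsack and graph algorithms. \emph{ICALP}, 2019. arXiv:1802.06440.
\bibitem{Bellman} R.~Bellman. \emph{Dynamic Programming}. Princeton University Press, 1957.
\bibitem{DE} Y.~Desmedt and E.~Elkind. Equilibria of plurality voting with abstentions. \emph{ACM EC}, 2010. arXiv:1001.4939.
\bibitem{Eguia} J.~X. Eguia, N.~Immorlica, K.~Ligett, E.~G. Weyl and D.~Xefteris. A new consensus protocol: Quadratic voting with multiple alternatives. Working paper, 2019.
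\bibitem{EMOS} E.~Elkind, E.~Markakis, S.~Obraztsova and P.~Skowron. Equilibria of plurality voting: Lazy and truth-biased voters. \emph{SAGT}, 2015. arXiv:1409.4132.
\bibitem{GFGW} L.~Georgescu, J.~Fox, A.~Gautier and M.~Wooldridge. Fixed-budget and multiple-issue quadratic voting. arXiv:2409.06614, 2024.
\bibitem{IK} O.~H. Ibarra and C.~E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM} 22(4):463--468, 1975.
\bibitem{Karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 85--103, 1972.
\bibitem{LW} S.~P. Lalley and E.~G. Weyl. Quadratic voting: How mechanism design can radicalize democracy. \emph{AEA Papers and Proceedings} 108:33--37, 2018.
\bibitem{OEH} S.~Obraztsova, E.~Elkind and N.~Hazon. Ties matter: Complexity of voting manipulation revisited. \emph{AAMAS}, 2011.
\end{thebibliography}

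\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Equilibria of no-budget multiple-issue QV}\label{app:structure}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
Let $T$ be the level, so that $x=x(T,W)$. Let $\mu$ be the mean of $u$ on $W$, and put $\delta_a=u_a-\mu$. Then $\sum_{a\in W}\delta_a=0$. Define
\[
L=\{\omega:x_\omega>0\}\subseteq W,\qquad P=\sum_{a\in L}x_a^2,\qquad
\Delta=\sum_{b\notin W,\;x_b<0}(2|x_b|-1).
\]

We compare $x$ with three deviations. First, fix $a\in W$. Add one vote for $a$, delete the positive votes on all other outcomes, and raise each negative entry outside $W$ by one. Now $a$ has total $T+1$ and all other totals are at most $T$. The gain cannot exceed the change in cost, so
\begin{equation}\label{eq:upper}
\delta_a\le 2x_a+1+(x_a)_+^2-P-\Delta\qquad(a\in W).
\end{equation}
Second, deleting the votes for $a\in L$ saves $x_a^2$ and leaves the winners $W\setminus\{a\}$, whose mean utility is $\mu-\delta_a/(k-1)$. Hence
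\begin{equation}\label{eq:lower}
\delta_a\ge(k-1)x_a^2\qquad(a\in L).
\end{equation}
Third, if $W=\{a,z\}$, lowering $x_z$ by one makes $a$ the sole winner. Hence
\begin{equation}\label{eq:pair}
\delta_a\le1-2x_z\qquad(W=\{a,z\}).
\end{equation}
Note that, on $W$, a positive entry $x_a$ forces $\delta_a>0$ and a negative entry forces $\delta_a<0$.

\emph{Case 1: $L=\emptyset$ and $\Delta=0$.} The support of $x$ lies in $W$. If $x\ne0$, some winner has negative $\delta$. Some $a\in W$ therefore has $\delta_a>0$, and so $x_a=0$. Casting two votes for $a$ and raising every negative entry by one makes $a$ the sole winner. Thus
\[
0<\delta_a\le4-\sum_{x_\omega<0}(2|x_\omega|-1).
\]
The sum is at most $3$, which gives (a).

\emph{Case 2: $L=\emptyset$ and $\Delta\ge1$.} By \eqref{eq:upper}, $\delta_a\le2x_a+1-\Delta\le0$ for all $a\in W$. These numbers $\delta_a$ sum to zero, so equality holds throughout. Hence $\Delta=1$, and $x$ and $\delta$ vanish on $W$. This is (b).

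\emph{Case 3: $L\neq\emptyset$.} Since $\delta$ is positive on $L$, we have $L\ne W$. Combining \eqref{eq:upper} and \eqref{eq:lower} gives
\begin{equation}\label{eq:both}
(k-2)x_a^2+P+\Delta\le2x_a+1\qquad(a\in L).
\end{equation}
If $k\ge3$, then $2x_a^2\le2x_a+1$, so $x_a=1$. If $W=\{a,z\}$ with $a\in L$, then $x_z\le0$. Adding \eqref{eq:pair} to \eqref{eq:upper} at $z$ gives $0\le2-P-\Delta$, so again $x_a=1$.

Thus $P=\ell$, where $\ell=|L|$, and \eqref{eq:both} becomes $k+\ell+\Delta\le5$. In particular $k\le4$. As $k>\ell$, either $\ell=1$ or $(\ell,k,\Delta)=(2,3,0)$. Let $\nu=\sum_{a\in W}(-x_a)_+$. Summing \eqref{eq:upper} over $W$ gives, in both cases,
\[
0\le3\ell-k(\ell-1)-2\nu-k\Delta=3-2\nu-k\Delta.
\]
Hence $\nu+\Delta\le1$, so $x$ contains at most one negative vote. If $\Delta=1$, then $L=\{a\}$ for some $a$, and \eqref{eq:upper} gives $\delta_z<0$ for every other winner $z$. This is (c).
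\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:shape}]
Let $b\notin W$. A positive vote for $b$ could be withdrawn without changing the winners, so there is none and $s_b\le0$. A negative vote on $b$ could likewise be withdrawn unless $s_b=T-1$. If $T\ge1$, a negative vote would give $s_b<0\le T-1$, so there is none and $s_b=0$. If $T\le0$, then $s_b<0$, so $b$ has a negative vote and $s_b=T-1$. This proves part 1.

Suppose $W=\{a\}$. A vote against $a$ could be withdrawn, so there is none and $T\ge0$. If $T\ge2$, all losers have total $0$ and a vote for $a$ could be withdrawn. If $T=1$, the profile is a single vote for $a$. If $T=0$, then $a$ has no votes and each loser has exactly one negative vote. An agent casting two or more of these could elect $a$ more cheaply with the ballot $e_a$. So $v$ is a veto profile, proving part 2.

Part 3 follows from part 2 and Lemma~\ref{lem:ties}.
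\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:large}]
Since $k\ge5$, every ballot has type (a) or (b) of Lemma~\ref{lem:ties}. Hence $T\le0$, and every loser has total $T-1$. For each agent, \eqref{eq:upper} gives $\delta_a\le1$ on $W$. These numbers sum to zero, so each is at least $-(k-1)$. Therefore $u^i_a-u^i_b\le k$ for all $a,b\in W$ and all $i$.

If $b\notin W$, then $s_b<0$, so some agent casts $-e_b$. This agent has a constant utility $\mu$ on $W$. Abstaining would save $1$ and make $W\cup\{b\}$ the winners. Thus $(\mu-u_b)/(k+1)\ge1$, and $u_a-u_b\ge k+1$ for all $a\in W$. This proves \eqref{eq:large}.

Now keep one such agent for each loser and let all other agents abstain. The new totals are the old totals minus $T$. Adding a constant to all totals does not affect best responses, so the retained agents still best respond.

Consider any other agent, with old ballot $x\le0$ and mean utility $\mu$ on $W$. We know that $u_a\le\mu+1$ on $W$. In the old profile, adding two votes for a loser $b$ would have elected it at an extra cost of $4x_b+4\le4$. Hence $u_b\le\mu+4$.

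Let $y$ be a best response of this agent in the new profile, with winners $W'$. We show that its payoff is at most $\mu$, the payoff from abstaining. This is clear if $y=0$. It follows from the bounds on $u$ if $y\ne0$ and $W'\subseteq W$, or if $\cost y\ge4$. In the remaining case, $\cost y\le3$ and $W'$ contains some $b\notin W$. Some member of $W$ is untouched and has total $0$, while $b$ has total $-1+y_b\le0$. So the level is $0$, there is a tie, and $y_b=1$. Thus $y$ has type (c) and contains at most one negative vote. Then $W'$ contains $b$ and at least $k-1\ge4$ members of $W$, contradicting the bound $|W'|\le4$ in (c).
\end{proof}

\section{Computational Complexity}

\subsection{Section~\ref{sec:nobudget}}\label{app:nobudget}

\begin{proof}[Proof of Theorem~\ref{th:br}]
A best response exists, because only finitely many ballots do at least as well as abstaining. Number the outcomes so that $r_1\ge\dots\ge r_m$, and put $r_{m+1}=-\infty$.

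\emph{Sole winners.} By Lemma~\ref{lem:price}, we need $h(z)$ for $z=r_1-1,\dots,r_m-1$. For real $\lambda$, the convex function $f(\lambda)+(\lambda-z)^2$ has derivative $2(\psi(\lambda)-z)$, where
\[
\psi(\lambda)=\lambda-\sum_\omega(r_\omega-\lambda)_+
\]
is continuous and strictly increasing. As $\psi(r_1)=r_1>z$, there is a largest $j\le m$ with $\psi(r_j)>z$. The real minimiser lies in $[r_{j+1},r_j]$. On this interval $f(\lambda)=\sum_{l\le j}(r_l-\lambda)^2$, so the minimiser is
\[
\frac{z+r_1+\dots+r_j}{j+1}.
\]
Its floor and ceiling lie in the same interval, and one of them is an integer minimiser.

Given prefix sums of $r_l$ and $r_l^2$, each value $\psi(r_j)$ takes constant time, as does $h(z)$ once $j$ is known. The index $j$ never decreases as $z$ decreases. All $m$ prices are therefore found in $O(m)$ time. For the best sole winner $a$, we abstain if its price is zero. Otherwise we use $x(\lambda+1,\{a\})$, where $\lambda$ is the integer minimiser for $z=r_a-1$.

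\emph{Ties.} Suppose a best response $x=x(T,W)$ creates a tie. By Lemma~\ref{lem:ties}, all its entries are at least $-2$, so $T\ge M-2$. A negative entry at $\omega$ requires $r_\omega\ge T$. A positive entry at $\omega$ occurs only in type (c), where $T\ge M-1$ and $r_\omega=T-1$. Hence $x$ is supported on the three classes of outcomes with $r_\omega=M$, $M-1$ or $M-2$.

Order each class by utility, breaking ties by index, and rearrange the entries of $x$ within the class into the same order. This preserves the cost, the level and the number of winners in each class. It does not lower the winners' utility, so the result is again a best response. It has at most three nonzero entries, so it is supported on the three best and three worst outcomes of each class. These at most $18$ outcomes are found in $O(m)$ time. They support a constant number of ballots of cost at most $4$, and we evaluate each in $O(m)$ time.

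The best of all the ballots considered is a best response.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:find}]
For $s\in\Z^\Omega$, call a ballot $x$ \emph{stable for $i$ at $s$} if it is a best response of $i$ to $r=s-x$. Theorem~\ref{th:br} tests this in polynomial time. The equilibria with totals $s$ are exactly the choices of stable ballots, one per agent, that sum to $s$.

By Theorem~\ref{th:large}, it suffices to consider the $O(m^4)$ sets of size at most four and the at most $m^2$ sets given by \eqref{eq:large}. Fix one such set $W$, and let $k=|W|$.

\emph{The cases $k=1$ and $k\ge5$.} For $k=1$, test directly the $n$ profiles with a single vote for the winner. By Theorems~\ref{th:shape} and~\ref{th:large}, it remains in both cases to look for a veto profile that is an NE. Its totals $s$ are $0$ on $W$ and $-1$ elsewhere, and it requires $n\ge m-k$. Create one slot labelled $-e_b$ for each $b\notin W$, and $n-(m-k)$ slots labelled $0$. Join an agent to a slot if the label is stable for that agent at $s$. The required profile exists exactly when this bipartite graph has a perfect matching.

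\emph{The case $2\le k\le4$.} Try every level $T\in[-2n,2n]$. By Theorem~\ref{th:shape}, these are the only possible levels, and $T$ and $W$ determine $s$. Put $y^i=e_a$ if $a$ is the unique maximiser of $u^i$ on $W$, and $y^i=0$ if there is no unique maximiser. By Lemma~\ref{lem:ties}, each stable ballot of $i$ is of one of two kinds:
\begin{itemize}
\item \emph{internal}: it is supported on $W$ and costs at most $4$;
\item \emph{external}: it equals $y^i-e_b$ for some $b\notin W$.
\end{itemize}
We test all $O(m)$ possibilities for each agent. Let $A$ be the set of agents with a stable external ballot.

The agents outside $A$ must vote internally. Adding them one at a time, we compute the set $S\subseteq[-2n,2n]^W$ of attainable sums of their stable ballots, storing a witness for each sum. This takes $O(n^5)$ time.

For $i\in A$, we claim that a stable internal ballot $x\ne y^i$ is possible only if $W=\{a,z\}$ and $(y^i,x)$ is one of the four \emph{exceptional pairs}
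\[
(e_a,0),\quad(e_a,-e_z),\quad(e_z,0),\quad(e_z,-e_a).
\]
To see this, note that the vector $\delta$ in the proof of Lemma~\ref{lem:ties} depends only on $i$ and $W$.
\begin{itemize}
\item If $y^i=0$, the external ballot has type (b). Then $\delta=0$ on $W$, which forces $x=0$.
\item If $y^i=e_a$, applying \eqref{eq:upper} to the external ballot gives $\delta_a\le2$, and $\delta_z\le-1$ for all other winners $z$. Hence $k\le3$, and $x$ can be positive only at $a$.
\begin{itemize}
\item If $k=3$, then $\delta=(2,-1,-1)$. Applied to $x$, inequality \eqref{eq:upper} rules out $x_a\le0$, so $x_a=1$. It then rules out $x_z<0$, which would give $\delta_z\le-2$. So $x=y^i$.
\item If $k=2$, applying \eqref{eq:pair} to the external ballot gives $\delta=(1,-1)$. Then $x_a\ge0\ge x_z$, and \eqref{eq:upper} at $z$ gives $x_a^2-2x_z\le2$. So $x\in\{0,e_a,-e_z\}$.
\end{itemize}
\end{itemize}
This proves the claim.

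Enumerate how many agents of $A$ use each exceptional pair. There are $O(n^4)$ choices when $k=2$, and nothing to enumerate otherwise. Every other agent $i\in A$ contributes $y^i$ on $W$, whether it votes internally or externally. The chosen numbers therefore determine the total contribution of $A$ on $W$: it is $\sum_{i\in A}y^i$, plus $x-y$ for each use of a pair $(y,x)$. Discard the choice unless the vector $(T,\dots,T)$ minus this contribution lies in $S$.

It remains to assign ballots within $A$. Create the chosen number of slots for each exceptional pair, and $-s_b$ slots for each $b\notin W$. Discard the choice if there are more than $|A|$ slots, and otherwise add default slots to make exactly $|A|$. Join $i\in A$ to
\begin{itemize}
\item the slots of $(y,x)$, if $y=y^i$ and $x$ is stable for $i$;
\item the slots of $b$, if $y^i-e_b$ is stable for $i$;
\item the default slots, if $y^i$ is stable for $i$.
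\end{itemize}
A perfect matching, together with the stored witness from $S$, gives stable ballots that sum to $s$, and hence an NE. Conversely, an NE with totals $s$ determines a choice that is not discarded and a perfect matching for it. Every enumeration has polynomial size, so the algorithm runs in polynomial time.
\end{proof}

\subsection{Section~\ref{sec:budget}}\label{app:budget}

By the definition of $\sigma$, every level $T=\sigma+d$ with $d\ge0$ satisfies
\begin{equation}\label{eq:slack}
B<h(\sigma-1)\le f(T)+(d+1)^2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
We have $x=x(T,W)$. Since $h(T)\le f(T)\le B$, we get $T\ge\sigma$. Every winner has $r_\omega\ge\sigma$, and $p(W)>0$, so $W$ contains a marginal outcome $a$.

Suppose $d=T-\sigma\ge3$. Two marginal winners would cost at least $f(T)+2d^2>f(T)+(d+1)^2>B$. Thus $a$ is the only one, and all other winners have $p_\omega\le0$. Deleting a positive entry on another winner would remove that winner and give a cheaper improving ballot. Hence $W\setminus E_T=\{a\}$. We now compare $x$ with ballots at the two neighbouring levels.

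\emph{Moving up.} Raise $x_a$ and every negative entry of $x$ by one. The new winners form a subset of $W$ containing $a$, so their sum of $p$ is still positive. The new ballot therefore cannot be cheaper. As $|x_\omega|\ge r_\omega-T$ whenever $r_\omega>T$, this gives
\[
2d+1\ \ge\sum_{x_\omega<0}(2|x_\omega|-1)\ \ge\sum_{r_\omega>T}\bigl(2(r_\omega-T)-1\bigr)=f(T)-f(T+1).
\]
So $\varphi(T+1)\ge\varphi(T)$, and convexity gives $T\ge\tau$.

\emph{Moving down.} The ballot $x(T-1,W)$ has the same winners, so it cannot be cheaper either. It saves $2d-1$ on $a$. It adds one negative vote on each $\omega$ with $r_\omega\ge T-1$, and changes nothing else. Each such $\omega$ has $x_\omega\le0$ and $|x_\omega|\le r_\omega-T+1$. Therefore
\[
2d-1\le\sum_{r_\omega\ge T-1}\bigl(2(r_\omega-T+1)+1\bigr)=f(T-2)-f(T-1).
\]
It follows that $\varphi(T-2)-\varphi(T-1)\ge(2d-1)-(2d-3)>0$. By convexity, $T-1\le\tau$.
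\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:budget}]
We use three known bounds for 0--1 knapsack with $q$ items, positive integer weights and profits, and capacity $R$. The maximum profit can be found
\begin{itemize}
\item in $O(q(R+1))$ time \cite{Bellman};
\item in $O(q\log q+D(R+1))$ time if there are $D$ distinct weights (\cite[Theorem~3.1]{AT}, with the time for sorting included);
\item in $O(q\Pi)$ time if the profits sum to $\Pi$, by the standard dynamic program indexed by profit \cite{IK}.
\end{itemize}

After computing the totals once, we treat each agent separately, with $\theta$ equal to its current payoff. If some $\omega$ has $r_\omega>\sigma$ and $p_\omega>0$, making it the sole winner is improving. Otherwise Lemma~\ref{lem:levels} applies. If there is no marginal outcome, there is then no improving ballot. If there is one, let $a^*$ be a marginal outcome of greatest utility.

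\emph{The instances.} We build at most five knapsack instances, with weights $w_T$. We discard instances of negative capacity and items of non-positive profit.
\begin{enumerate}
\item For $T\in\{\sigma,\sigma+1,\sigma+2\}$, every outcome is an item. Its profit is $-p_\omega$ if $\omega\in E_T$, and $p_\omega$ otherwise. The capacity is $B-f(T)$, which is at most $8$ by \eqref{eq:slack}. A selection $X$ represents $W=X\triangle E_T$. We ask for profit greater than $-p(E_T)$.
\item For $T\in\{\tau,\tau+1\}$ with $d=T-\sigma\ge3$, the items are the members of $E_T$, with profits $-p_\omega$. The capacity is $B-f(T)-d^2$, which is at most $2d$ by \eqref{eq:slack}. If it is non-negative, then $d\le\sqrt B$. A selection $X$ represents $W=\{a^*\}\cup(E_T\setminus X)$. We ask for profit greater than $-p_{a^*}-p(E_T)$.
\end{enumerate}
Multiplying by the denominator of $\theta$, which is at most $m$, makes the profits integers.

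\emph{Soundness and completeness.} A successful selection gives $p(W)>0$, so $W\ne\emptyset$. By \eqref{eq:cost}, the ballot $x(T,W)$ is affordable, and hence improving. Conversely, take a cheapest improving ballot. If its level is at most $\sigma+2$, it gives a successful selection of the first kind. Otherwise, replace its one marginal winner by $a^*$. This keeps the cost and does not lower $p(W)$. By Lemma~\ref{lem:levels}, we obtain a successful selection of the second kind.

\emph{Finding $\sigma$ and $\tau$.} For $z\le M$, the convex function $f(T)+(T-z)^2$ is minimised in $[z,M]$, and $h$ is monotone. Nested binary search therefore finds $\sigma$ and $\tau$ with $O(\log^2(B+1))$ evaluations of $f$, all within $O(\sqrt B)$ of $M$. One direct evaluation takes $O(m)$ time. Alternatively, we can tabulate $f$ on this whole range in $O(m+\sqrt B)$ time. To do so, bucket the totals $r_\omega$ in the range and sweep $T$ downwards, maintaining the sums of $1$, $r_\omega$ and $r_\omega^2$ over $E_T$.

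\emph{Solving the instances.} The first knapsack bound gives $O(m)$ time for the first kind and $O(m\sqrt B)$ for the second. For the second kind we can also use $T\ge\tau$, which gives
\[
\sum_{r_\omega>T}w_T(\omega)\le3\sum_{r_\omega>T}\bigl(2(r_\omega-T)-1\bigr)=3\bigl(f(T)-f(T+1)\bigr)\le3(2d+1).
\]
All other items have weight $1$. Only the $2d$ most profitable of them can be needed, and linear-time selection finds these. The total weight is now $O(d)$, so there are $O(d)$ items and $O(\sqrt d)$ distinct weights. The second knapsack bound gives $O(m+d^{3/2})=O(m+B^{3/4})$ time. Together with the table of $f$, this proves the first running time.

If the utilities are bounded by $U$, each scaled profit is $O(mU)$. The third knapsack bound then gives $O(m^3U)$ time. Together with direct evaluation of $f$, this proves the second running time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
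Let $K=\lceil2/\varepsilon\rceil$, and replace each utility $u$ by $\lfloor Ku\rfloor$. If a ballot has true payoff $\pi$ and rounded payoff $\hat\pi$, then $K\pi-1<\hat\pi\le K\pi$. Let $\pi_0$ and $\hat\pi_0$ be an agent's current true and rounded payoffs. Run the second algorithm of Theorem~\ref{th:budget} on the rounded utilities with $\theta=\hat\pi_0+1$, whose denominator is still at most $m$.

If it finds an improving ballot, then $K\pi\ge\hat\pi>\hat\pi_0+1>K\pi_0$, so that ballot is a beneficial deviation. Otherwise every affordable ballot has $K\pi<\hat\pi+1\le K\pi_0+2$, so its gain is below $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
A beneficial deviation is a polynomial-size certificate that a profile is not an NE, so $\QVNE_B$ is in coNP.

Subset Sum asks, given positive integers $\gamma_1,\dots,\gamma_q\le t$, whether some $X\subseteq\{1,\dots,q\}$ has $\gamma(X)=t$, where $\gamma(X)=\sum_{j\in X}\gamma_j$. It is NP-complete \cite{Karp}. Let $\Gamma=\sum_j\gamma_j$. We build an election with two agents and outcomes $b_1,\dots,b_q,c,o$:
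\[
\begin{array}{c|ccc}
 & b_j & c & o\\\hline
u^1 & -\gamma_j & \Gamma-t+1 & 0\\
u^2 & 0&0&0\\
v^1 & -q\gamma_j & 0 & 1\\
v^2 & q\gamma_j & -q\Gamma & 0
\end{array}
\]
Let $F=\cost{v^2}$ and $B=F+2qt+q$. Both ballots are affordable. The sole winner is $o$, so agent 1 has payoff $0$. Agent 2 has no beneficial deviation.

Consider a deviation by agent 1 that produces totals $y$ and winners $W$. Let $X=\{j:b_j\notin W\}$. A positive payoff requires $c\in W$, and then the utilities on $W$ sum to $\gamma(X)-t+1$. So the payoff is positive exactly when $c\in W$ and $\gamma(X)\ge t$. The cost of the deviation is
\begin{equation}\label{eq:hardcost}
\cost{y-v^2}=F+\cost y+2q\sum_j\gamma_j(y_c-y_{b_j}).
\end{equation}
If $c\in W$, this is at least $F+2q\gamma(X)$. Affordability then gives $\gamma(X)\le t+\frac12$. A beneficial deviation therefore has $\gamma(X)=t$.

Conversely, suppose $\gamma(X)=t$. Let $y$ be $-1$ on the outcomes $b_j$ with $j\in X$, and $0$ elsewhere. By \eqref{eq:hardcost}, the ballot $y-v^2$ costs $F+|X|+2qt\le B$, and its payoff is positive.

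Thus $v$ is an NE exactly when the Subset Sum instance has no solution, which proves coNP-hardness. Finally, $m=q+2$ and $F\le2q^2\Gamma^2\le2q^4t^2$, so $B\le5q^4t^2$. This gives the claim about running times.
\end{proof}

\end{document}
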